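# Collaborative Causal Inference with Invalid Sites: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Summing propensity scores lets several sites estimate a treatment effect for a population that none of them covers alone. That method trusts every site. Robust meta-analysis tolerates invalid sites, but it needs each site to estimate the target effect by itself.

We study the case in which coverage is only collective and some sites are invalid. There are $K$ sites and $N$ individuals. Each site is invalid with probability $\varepsilon$, and overlap survives the removal of any $p-1$ sites. The outcome regression is unrestricted. Up to a logarithmic factor, the minimax error is $N^{-1/2}+\varepsilon\sqrt{K/N}+\varepsilon^{\lceil p/2\rceil}$. We give a polynomial-time estimator, valid for every coverage pattern, whose error has one further term:
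$$\max_{3\le t<\lceil p/2\rceil}\min\{\varepsilon^t,\ (\varepsilon^2K)^{t/4}N^{-1/2}\}.$$
A low-degree lower bound matches this term throughout the parameter range. For fixed $\varepsilon$, a reduction from sparse learning parity with noise shows that no polynomial-time estimator improves on it if that problem is hard. The upper bounds extend to estimated nuisance models, with a doubly robust remainder.

## 1 Introduction

Networks of hospitals and registries are now a common source of causal evidence. Their members differ in two ways. They see different patients, and some of them report outcomes that are confounded, miscoded or simply wrong.

Each difficulty has a remedy when it occurs alone. If every site covers the target population, every site can estimate the average treatment effect (ATE), and a vote removes the outliers. If every site is valid, the collaborative inverse propensity weighting estimator (Clb-IPW) of Guo, Karimireddy and Jordan (2024) needs only that the sites cover the population together.

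What can be learned when both difficulties are present? Sites that see different patients may disagree legitimately, so a vote among their estimates means little. Clb-IPW, in turn, has bias of order $\varepsilon$ when a fraction $\varepsilon$ of the sites is invalid. Comparing sites at a fixed covariate value does not help either, since that value may never be observed twice.

We let two players each exclude a set of sites, coded by $s,s'\in\{0,1\}^K$. Write $T(s)$ for a collaborative estimate that ignores the sites in $s$, and $\Lambda(s)$ for a price of excluding them. The existing estimators and ours take the forms
$$\hat\tau_{\rm vote}=\operatorname{median}_k\hat\tau_k(e_k),\qquad \hat\tau_{\rm Clb}=\sum_k\hat\tau_k\Big(\sum_l e_l\Big),$$
$$\hat\tau=\min_s\max_{s'}\{T(s\vee s')+\Lambda(s)-\Lambda(s')\}.\tag{1}$$

We prove three things. First, (1) is minimax optimal up to a logarithm, and redundancy of coverage reduces the bias from $\varepsilon$ to $\varepsilon^{\lceil p/2\rceil}$. Second, a semidefinite relaxation of (1) runs in polynomial time for every coverage pattern. It keeps the minimax rate, up to a logarithm, when at most about $\sqrt K$ sites are invalid. Third, what the relaxation loses beyond that point is matched by computational lower bounds. The loss can be a power of $N$, and it has no counterpart in meta-analysis.

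## 2 Problem Setup

Let $[K]$ be the set of sites, $X$ the covariates, $Z\in\{0,1\}$ the treatment, and $Y(0),Y(1)\in[-1,1]$ the potential outcomes. The covariate space is arbitrary. The target distribution of $X$ is $Q$. Put $m_z(x)=\mathbb E[Y(z)\mid X=x]$. The estimand is $\tau=\int(m_1-m_0)\,dQ$.

**Example 1 (A hospital network).** Residence, insurance and diagnosis restrict each patient to a handful of hospitals in a large network. No hospital sees more than a small part of the population. An unknown few record outcomes incorrectly.

We add a reporting step to the sampling-selecting framework of Guo, Karimireddy and Jordan (2024).

1. *Sampling.* Draw $N$ independent individuals from the target population. Each has a selection indicator $S$, with $\mathbb P(S=(k,z)\mid X)=e^{(k,z)}(X)$. With the remaining probability, $S=\emptyset$.
2. *Selecting.* If $S=(k,z)$, site $k$ records $(X,z,Y(z))$. If $S=\emptyset$, nothing is recorded.
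3. *Reporting.* The sites in an unknown set $B$ replace their outcomes by arbitrary values in $[-1,1]$. These values may depend on all the data.

The third step can produce any conditional outcome law at the sites in $B$. It therefore covers unmeasured confounding and effects that do not transport. We call $(Q,e)$ the *design*. The design and $N$ are known until Section 4.

**Assumption 1 (Unconfoundedness before reporting).** $(Y(0),Y(1))$ is independent of $S$ given $X$.

**Assumption 2 ($p$-fold overlap).** For every $x$, every $z$ and every set $A$ of at most $p-1$ sites,
$$\sum_{k\notin A}e^{(k,z)}(x)\ge c_0.$$

For $p=1$ this is the overall overlap required by Clb-IPW. For any $p$, the sites may have very unequal sizes, and each may miss almost all of the population.

Each site belongs to $B$ independently with a known probability $\varepsilon\in(0,1/2]$. Everything else is worst case:
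$$\mathcal R(\hat\tau)=\sup_{\text{design}}\ \mathbb E_B\ \sup_{\text{outcome law, reports}}\ \mathbb E|\hat\tau-\tau|.\tag{2}$$
The suprema respect Assumptions 1 and 2. Averaging over $B$ says only that invalidity is unrelated to the design. The outcome law may be related to $B$ in any way.

**Example 2 (An undecidable dispute).** Suppose exactly $p$ sites cover a stratum, and they split into two camps of nearly equal size. The data cannot say which camp is right. Either explanation has probability at least of order $\varepsilon^{\lceil p/2\rceil}$. If $B$ could be chosen to suit the design, it could contain all $p$ sites, and redundancy would be of no use in that stratum.

We need some further notation. Put
$$n=N/K,\qquad r=\lceil p/2\rceil,\qquad \ell=\log(NK).$$
Throughout, $K\ge\max(p,3)$, $n\ge\log K$ and $0<c_0\le1/(2p)$. Positive constants $c,C$ depend only on $p$ and $c_0$. Define $\nu_t=(\varepsilon^2K)^{t/4}/\sqrt N$ for $t\ge2$, and $\nu_1=\nu_2=\varepsilon/\sqrt n$. The two rates are
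$$R_{\rm stat}=\frac1{\sqrt N}+\frac{\varepsilon}{\sqrt n}+\varepsilon^r,\qquad R_{\rm poly}=R_{\rm stat}+\max_{3\le t<r}\min\{\varepsilon^t,\nu_t\},$$
where an empty maximum is zero. The indicator vector of $B$ is $\beta$. For a tuple $a$ of sites, $s^a=\prod_{k\in a}s_k$.

### 2.1 Related Work

Federated causal inference has mostly handled invalid sites by comparing site-level estimates. Han et al. (2021) compare each source with a trusted target site. Guo, Li, Han and Cai (2023) use a majority rule. Both need each site to estimate the target quantity. Guo, Karimireddy and Jordan (2024) remove this need, as do Khellaf, Bellet and Josse (2025), but they assume that all sites are valid. Summed propensities also appear in the balance heuristic of Veach and Guibas (1995). We know of no earlier method with bias $o(\varepsilon)$ under collective coverage and unrestricted outcome regressions.

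The term $\varepsilon/\sqrt n$ is familiar from untrusted batches (Qiao and Valiant, 2018). There the valid batches have nearly the same law, and the rate is attainable in polynomial time up to a logarithm (Jain and Orlitsky, 2020). With heterogeneous workers, Byzantine-robust learning has an error floor (Karimireddy, He and Jaggi, 2022). Gupta and Vaidya (2020) show that redundancy permits exact recovery in noiseless optimization. Diakonikolas et al. (2026) find computational barriers for linear regression with contaminated responses.

Our tools have several sources. Min–max combinations of pairwise linear estimators are used by Juditsky and Nemirovski (2018). Sum-of-squares relaxations are established in robust statistics (Kothari, Steinhardt and Steurer, 2018). Proposition 1 builds on the refutation of random constraint systems (Allen, O'Donnell and Witmer, 2015; Barak and Moitra, 2016). Its heavy–light split follows Abascal, Guruswami and Kothari (2021), and its degree reweighting follows Hsieh, Kothari and Mohanty (2023). What we need in addition is the sharp dependence on the sparsity $\varepsilon$ for an arbitrary hypergraph. The hard instances are relatives of planted constraint problems (Feldman, Perkins and Vempala, 2015) and sparse tensor models (Luo and Zhang, 2022).

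## 3 Robust Collaborative Inverse Propensity Score Weighting

We first construct the estimator with no limit on computation. We then relax it, and finally examine whether the relaxation can be improved.

### 3.1 The min–max estimator

For each $(x,z)$, sort the sites by decreasing $e^{(k,z)}(x)$ and deal them cyclically into $p$ *panels*. Let $\bar e_j(x,z)$ be the total propensity of panel $j$. Panel $p$ has the smallest total. It holds at least a $1/p$ share of the propensity outside the top $p-1$ sites. Hence
$$\bar e_j(x,z)\ge c_0/p\quad\text{for all }j.$$
Each panel thus satisfies overall overlap by itself.

For record $i$, let $J_i$ be the panel containing its site. Form a tuple $\kappa_i=(\kappa_{i1},\dots,\kappa_{ip})$ of distinct sites as follows. In slot $J_i$, put the site of the record. In every other slot $j$, put an independent draw from panel $j$, with probabilities proportional to $e^{(k,Z_i)}(X_i)$. For $I\subset[p]$, write $\kappa_{i,I}$ for the subtuple in the slots $I$. Define
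$$\omega_i=\frac{(2Z_i-1)Y_i}{\bar e_{J_i}(X_i,Z_i)},\qquad T(s)=\frac1N\sum_i\omega_i\,(1-s_{\kappa_{iJ_i}})\prod_{j<J_i}s_{\kappa_{ij}}.\tag{3}$$
A record is used when its own site is the first non-excluded entry of its tuple. So $T(s)$ never uses an outcome from an excluded site, and it is a polynomial of degree at most $p$.

Let $|s|=\sum_ks_k$ and
$$H(s)=\sum_i\sum_{|I|=r}s^{\kappa_{i,I}},\qquad d(s)=\sum_i\sum_js_{\kappa_{ij}}.$$
For a sufficiently large constant $C_0$, take the penalty
$$\Lambda(s)=\frac{C_0}N\Big\{H(s)+\sqrt\ell\,\Big(\frac{d(s)}{\sqrt n}+\sqrt n\,|s|\Big)\Big\}.\tag{4}$$
All final estimates are truncated to $[-2,2]$.

**Theorem 1 (Minimax rate).** Every estimator satisfies $\mathcal R(\hat\tau)\ge cR_{\rm stat}$. The estimator (1), with (3) and (4), satisfies
$$\mathcal R(\hat\tau)\le C\big(N^{-1/2}+\varepsilon\sqrt{\ell/n}+\varepsilon^r\big).$$

The first two terms are already present for identical sites. Up to a logarithm, the only statistical cost of collective coverage is therefore the dispute in Example 2.

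### 3.2 Estimation in polynomial time

Computing (1) requires a search over sets of sites. We relax both players' choices.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2p$ on $\{0,1\}^K$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le p$. Evaluation at a point is an example. The relaxed players can exploit more of the noise, so the penalty must grow. The next result says by how much.

**Proposition 1 (Certifying the noise).** Let $1\le t\le p$. Given any list of at most $N$ tuples $\kappa_i$, each of $t$ distinct sites, one can compute in polynomial time a polynomial $\Lambda_*$ of degree at most $p$, with nonnegative coefficients, such that the following hold.

1. $\mathbb E_B\Lambda_*(\beta)\le CN\min\{\varepsilon^t,\sqrt\ell\,\nu_t\}$.
2. If $\zeta_i\in[-1,1]$ are independent and centered, then with probability at least $1-1/N$, every pseudo-expectation satisfies
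$$\Big|\tilde{\mathbb E}\sum_i\zeta_is^{\kappa_i}\Big|\le C\,\tilde{\mathbb E}\Lambda_*.$$

Nothing is assumed about the tuples. This is why the algorithm works for every design.

**Algorithm 1 (Robust Clb-IPW).**

1. Each site computes $(\kappa_i,J_i,\omega_i)$ for its records and sends them to the server.
2. For each nonempty $I\subset[p]$, the server applies Proposition 1 to the tuples $\kappa_{i,I}$ and obtains $\Lambda_I$. It sets $\Lambda=(C_0/N)(H+\sum_I\Lambda_I)$.
3. The server returns the following value, with $\tilde{\mathbb E}$ acting on $s$ and $\tilde{\mathbb E}'$ on $s'$:
$$\min_{\tilde{\mathbb E}}\max_{\tilde{\mathbb E}'}\ (\tilde{\mathbb E}\otimes\tilde{\mathbb E}')\big[T(s\vee s')+\Lambda(s)-\Lambda(s')\big].\tag{5}$$

The objective is bilinear, and each player ranges over a bounded semidefinite-representable set of dimension $K^{O(p)}$. Dualizing the inner problem gives one semidefinite program. For fixed $p$, it can be solved to accuracy $1/N$ in time polynomial in $N$ and $K$.

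**Theorem 2 (Polynomial-time rate).** Algorithm 1 satisfies
$$\mathcal R(\hat\tau)\le C\Big(N^{-1/2}+\varepsilon^r+\max_{1\le t<r}\min\{\varepsilon^t,\sqrt\ell\,\nu_t\}\Big)\le C\sqrt\ell\,R_{\rm poly}.$$
Moreover, for each fixed $B$, its expected error is at most $CN^{-1/2}+2\,\mathbb E\Lambda(\beta)$.

### 3.3 Computational lower bounds

Each term in $R_{\rm poly}$ corresponds to a way of hiding an effect. The invalid sites can report so that an effect of size up to order $\varepsilon^t$ leaves a trace only in interactions among $t$ sites. Finding such an interaction is a planted tensor problem.

We first give an unconditional bound in the low-degree framework (Kunisky, Wein and Bandeira, 2019).

**Theorem 3 (Low-degree lower bound).** Let $3\le t<r$, $\varepsilon^2K\ge1$ and $D\ge1$. There is a design satisfying Assumption 2, and there are two rules for choosing the outcome law and the reports given $B$, whose laws $\mathbb P_0,\mathbb P_1$ have the following properties.

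1. Under $\mathbb P_0$, $\tau=0$. Under $\mathbb P_1$, with probability at least $1-C/\sqrt K$,
$$\tau\ge c\min\{\varepsilon^t,D^{-p}\nu_t\}.$$
2. Let $g$ be any polynomial of degree at most $D$ in the reported outcomes, with coefficients depending arbitrarily on the covariates, sites and treatments. Then
$$|\mathbb E_1g-\mathbb E_0g|\le D^{-1}\sqrt{\operatorname{Var}_0g}.$$

If $\varepsilon^2K<1$, then $\nu_t\le N^{-1/2}$ and Theorem 1 already matches Theorem 2. Otherwise, take $D$ polylogarithmic. An estimator that beats $R_{\rm poly}$ by a sufficiently large polylogarithmic factor either contradicts Theorem 1 or distinguishes two laws that no polynomial of degree $D$ separates.

This is evidence of hardness, and it is not a bound on all algorithms. For fixed $\varepsilon$ we obtain such a bound from sparse learning parity with noise (Alekhnovich, 2003; see Dao et al., 2023, for general fields).

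**Assumption 3 (Sparse LPN).** Fix a prime $q$, an integer $t\ge3$ and $\gamma<t/2$. Draw a uniform secret $v\in\mathbb F_q^K$. A sample is $(a,y)$, where $a$ is uniform among vectors with exactly $t$ nonzero entries. The label $y$ equals $\langle a,v\rangle$ with probability $1/2$ and is uniform otherwise. Given $K^\gamma$ samples, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing them from samples with uniform labels.

**Theorem 4 (Optimality in polynomial time).** Fix $\varepsilon=1/q$ with $q$ prime, and let $N=\lfloor K^\gamma\rfloor$, where $\gamma>1$ and $2\gamma$ is not an integer. Under Assumption 3, every polynomial-time estimator satisfies
$$\liminf_{K\to\infty}\mathcal R(\hat\tau)\ge c\,\varepsilon^{\min\{r,\lceil2\gamma\rceil\}}.$$
Unconditionally, Algorithm 1 satisfies $\limsup_{K\to\infty}\mathcal R(\hat\tau)\le C\varepsilon^{\min\{r,\lceil2\gamma\rceil\}}$.

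In both lower bounds, the invalid sites report independent outcomes from a different regression function. They do not need to see any other site's data.

## 4 Incorporating Outcome Models

In practice the propensities are estimated, and an outcome model protects against their errors. We use the decoupled construction of Guo, Karimireddy and Jordan (2024).

Let $\hat e^{(k,z)}\ge0$ and $\hat m_z\in[-1,1]$ be fitted on independent data, and condition on them. Run Algorithm 1 with $\hat e$ in place of $e$ and with the residuals $Y_i-\hat m_{Z_i}(X_i)$ in place of $Y_i$. Before truncating, add the mean of $\hat m_1-\hat m_0$ over an independent sample of size $N^{(\rm t)}$ from $Q$.

**Theorem 5 (Doubly robust version).** Suppose $\hat e$ satisfies Assumption 2 and does not depend on $B$. Put
$$\eta=\sum_z\int|\hat m_z-m_z|\sum_k|\hat e^{(k,z)}-e^{(k,z)}|\,dQ.$$
For each $B$, the expected error is at most
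$$C\big(N^{-1/2}+(N^{(\rm t)})^{-1/2}+\eta\big)+2\,\mathbb E\Lambda(\beta),$$
and $\mathbb E_B\mathbb E\Lambda(\beta)\le C\sqrt\ell\,R_{\rm poly}$.

The remainder $\eta$ vanishes if either nuisance model is correct. It is a product of their errors, with no additional factor of $K$.

## 5 Two Regimes

We illustrate the results by evaluating the rates. No gap arises if $p\le6$ or $\varepsilon\le K^{-1/2}$, since then $R_{\rm poly}\asymp R_{\rm stat}$.

### 5.1 A fixed fraction of invalid sites

Take the setting of Theorem 4. With unlimited computation, the error reaches order $\varepsilon^r$ for every $\gamma>1$. In polynomial time it is of order $\varepsilon^3$ for $1<\gamma<3/2$, of order $\varepsilon^4$ for $3/2<\gamma<2$, and so on until it reaches $\varepsilon^r$. Under Assumption 3, each further factor of $\varepsilon$ costs a factor of about $\sqrt K$ in sample size.

### 5.2 A vanishing fraction of invalid sites

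Let $\varepsilon=K^{-\alpha}$ with $0<\alpha<1/2$, let $N=K^\gamma$, and let $r\ge\gamma/(2\alpha)$. The sequences $\varepsilon^t$ and $\nu_t$ cross at $t=2\gamma/(1+2\alpha)$. When this is an integer at least $3$,
$$R_{\rm stat}\asymp K^{1/2-\alpha}N^{-1/2},\qquad R_{\rm poly}\asymp N^{-2\alpha/(1+2\alpha)}.$$
For $\alpha=1/4$ and $N=K^6$, the rates up to logarithms are as follows.

| Method | Error |
|---|---|
| Clb-IPW | $N^{-1/24}$ |
| Algorithm 1, and the low-degree limit | $N^{-1/3}$ |
| Estimator (1), and the minimax limit | $N^{-11/24}$ |

## 6 Conclusion

Sites that cover a population only collectively can still correct one another, with no model for the outcome. We found the minimax rate for this task up to a logarithm, and a polynomial-time estimator whose additional error is matched by computational lower bounds.

Several questions remain. For polynomially small $\varepsilon$, the matching bound is proved only in the low-degree framework. The constants and the running time depend on $p$, which we held fixed. Covariates and treatments are assumed to be reported correctly. Finally, the server receives one weighted outcome per record, so a private version would need further ideas.

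## A Proofs

### A.1 Preliminaries

A $\{0,1\}$-valued function of degree at most $p$ is its own square, and so is its complement. Its pseudo-expectation therefore lies in $[0,1]$. In particular, $0\le\tilde{\mathbb E}s^{a'}\le\tilde{\mathbb E}s^a$ when $a\subset a'$ and $|a'|\le p$.

If $x,y$ are vectors of polynomials of degree at most $p$, and $M$ is a matrix, then
$$|\tilde{\mathbb E}\,x^\top My|\le\tfrac12\|M\|\,\tilde{\mathbb E}(|x|^2+|y|^2).\tag{6}$$
Indeed, $\frac12\|M\|(|x|^2+|y|^2)\pm x^\top My$ are positive semidefinite quadratic forms, hence sums of squares.

For a random matrix, write $\|M\|_{L^\ell}=(\mathbb E\|M\|^\ell)^{1/\ell}$. Let $\zeta_i\in[-1,1]$ be independent and centered, and let $A_i$ be fixed matrices with dimensions at most $2K^p$. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3), applied to the symmetric dilation and integrated, gives
$$\Big\|\sum_i\zeta_iA_i\Big\|_{L^\ell}\le C\sqrt\ell\,\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}.\tag{7}$$
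We call the two norms on the right the row and column variances. The matrix with a single $1$ in position $(a,b)$ is $\mathbf E_{a,b}$.

Let $\mathcal G$ be generated by the set of recorded individuals and their $(X_i,Z_i,\kappa_i)$. It does not include the slots $J_i$. Both penalties are $\mathcal G$-measurable, and their laws depend only on the design.

**Lemma A.1.** Fix $B$, the outcome law and the reports. For all $s\in\{0,1\}^K$,
$$T(s\vee\beta)-\tau=\Delta_0-\frac{U(s)}N+\frac1N\sum_{\emptyset\ne I\subset[p]}F_I(s),\qquad F_I(s)=\sum_i\zeta_{i,I}s^{\kappa_{i,I}},$$
where:

1. $\mathbb E|\Delta_0|\le C/\sqrt N$;
2. given $\mathcal G$, the vectors $(\zeta_{i,I})_I$ are independent over $i$, centered, and bounded by $C$;
3. $|\tilde{\mathbb E}U|\le C(\tilde{\mathbb E}H+H(\beta))$ for every pseudo-expectation.

*Proof.* The statistic $T(s\vee\beta)$ uses no outcome from $B$. We may therefore compute it with the weights $\omega_i^\circ$ formed from the outcomes before reporting.

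Put $\bar e=\sum_j\bar e_j$. Given that an individual is recorded with $(X,Z)$, the probability of slot $j$ and tuple $\kappa$ is
$$\frac{e^{(\kappa_j,Z)}}{\bar e}\prod_{l\ne j}\frac{e^{(\kappa_l,Z)}}{\bar e_l}=\frac{\bar e_j}{\bar e}\prod_{l}\frac{e^{(\kappa_l,Z)}}{\bar e_l}.$$
Thus the slot and the tuple are conditionally independent. By Assumption 1,
$$\mathbb E[\omega_i^\circ1\{J_i=j\}\mid\mathcal G]=b_i:=\frac{(2Z_i-1)m_{Z_i}(X_i)}{\bar e(X_i,Z_i)}\quad\text{for every }j.$$
Set $b_i=0$ for unrecorded individuals. The $b_i$ are then independent and bounded, with mean $\tau$.

Let $\xi_{ij}=\omega_i^\circ1\{J_i=j\}-b_i$ and $u=s\vee\beta$, and put
$$\psi_{ij}=\prod_{l<j}u_{\kappa_{il}}-\prod_{l\le j}u_{\kappa_{il}}.$$
Then $NT(u)=\sum_{i,j}(b_i+\xi_{ij})\psi_{ij}$. The sum $\sum_j\psi_{ij}$ telescopes to $1-s^{\kappa_{i,V_i}}$, where $V_i$ is the set of slots holding valid sites.

Each $\psi_{ij}$ is a difference of two monomials in $s$. Hence $\sum_j\xi_{ij}\psi_{ij}=\sum_I\zeta_{i,I}s^{\kappa_{i,I}}$, with coefficients as in claim 2. The decomposition holds with
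$$\Delta_0=\frac1N\sum_i(b_i+\zeta_{i,\emptyset})-\tau,\qquad U(s)=\sum_ib_is^{\kappa_{i,V_i}}.$$
Claim 1 follows from a variance bound.

For claim 3, consider record $i$. If at least $r$ of its slots are invalid, it contributes at least $1$ to $H(\beta)$, while $\tilde{\mathbb E}s^{\kappa_{i,V_i}}\in[0,1]$. Otherwise $|V_i|\ge p-r+1\ge r$. Then $0\le\tilde{\mathbb E}s^{\kappa_{i,V_i}}\le\tilde{\mathbb E}s^{\kappa_{i,I}}$ for any $I\subset V_i$ of size $r$. ∎

**Lemma A.2.** Let both players in (5) range over a class of pseudo-expectations that contains all point evaluations. Suppose every member satisfies
$$|\tilde{\mathbb E}T(s\vee\beta)-\tau|\le|\Delta_0|+\tilde{\mathbb E}\Lambda+\Lambda(\beta).\tag{8}$$
Then the min–max value is within $|\Delta_0|+2\Lambda(\beta)$ of $\tau$.

*Proof.* If the minimizer evaluates at $\beta$, every reply gives at most $\tau+|\Delta_0|+2\Lambda(\beta)$. Against any choice of the minimizer, the maximizer can evaluate at $\beta$ and obtain at least $\tau-|\Delta_0|-2\Lambda(\beta)$. ∎

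### A.2 Proof of Theorem 1

*Upper bound.* Condition on $\mathcal G$. For fixed $s\ne0$, the sum $\sum_IF_I(s)$ involves at most $d(s)$ records. Their contributions are independent, centered and bounded. By Hoeffding's inequality, except with probability $2(NK)^{-2|s|}$,
$$\Big|\sum_IF_I(s)\Big|\le C\sqrt{\ell\,|s|\,d(s)}\le C\sqrt\ell\,\big(d(s)/\sqrt n+\sqrt n\,|s|\big).$$
These failure probabilities sum to at most $1/N$. For large $C_0$, (8) therefore holds for all point evaluations with probability at least $1-1/N$.

Lemma A.2 and truncation give expected error at most $C/\sqrt N+2\mathbb E\Lambda(\beta)$, uniformly over outcome laws and reports. The entries of each tuple are distinct, so
$$\mathbb E_BH(\beta)\le CN\varepsilon^r,\qquad\mathbb E_Bd(\beta)\le pN\varepsilon,\qquad\mathbb E_B|\beta|=K\varepsilon.$$
Substituting into (4) proves the bound.

*The term $N^{-1/2}$.* Take $e^{(k,z)}=1/(2K)$. This satisfies Assumption 2, since $(K-p+1)/K\ge1/p$. Let $Y(0)=0$, and let $Y(1)$ be a sign with mean $0$ or $\delta$. With honest reports and $\delta=c/\sqrt N$, the two data laws have total variation distance at most $1/2$. So the risk is at least $c/\sqrt N$.

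*The term $\varepsilon/\sqrt n$.* Keep this design and condition on the selection indicators. Since $n\ge\log K$, with probability at least $1/2$ every site has at most $Cn$ records. On that event, for $\delta=c\varepsilon/\sqrt n$, the two laws $P_0^k,P_1^k$ of the outcomes at site $k$ are within total variation $\varepsilon$.

As in Chen, Gao and Ren (2018), there are then laws $G_0^k,G_1^k$ with
$$(1-\varepsilon)P_0^k+\varepsilon G_0^k=(1-\varepsilon)P_1^k+\varepsilon G_1^k.$$
Indeed, $(1-\varepsilon)\max(P_0^k,P_1^k)$ has mass at most one and can be completed to a probability measure. Let invalid sites report from $G_0^k$ or $G_1^k$. After averaging over $B$, the two data laws agree on the event. The risk is thus at least $\delta/4$.

*The term $\varepsilon^r$.* Give each of the first $p$ sites propensity $1/(2p)$ in both arms, and give the others zero. Consider the two outcome laws $Y(z)=0$ and $Y(z)=z$.

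Suppose the first $\lfloor p/2\rfloor$ sites report $0$ and the next $r$ report $Z$. This can be produced under the first law when exactly the latter group is invalid among the first $p$ sites. It can be produced under the second law when exactly the former group is. Both events have probability at least $2^{-p}\varepsilon^r$, and the effects differ by one. So the risk is at least $2^{-p-1}\varepsilon^r$. ∎

### A.3 Proof of Proposition 1

Write $F=\sum_i\zeta_is^{\kappa_i}$. It suffices to construct $\Lambda_*$ with the stated mean, together with a random variable $\Gamma$ such that
$$|\tilde{\mathbb E}F|\le\Gamma\,\tilde{\mathbb E}\Lambda_*\ \text{ for all }\tilde{\mathbb E},\qquad\|\Gamma\|_{L^\ell}\le C.$$
Markov's inequality then gives failure probability $e^{-\ell}\le1/N$. We may split the list into a bounded number of parts and add their polynomials.

If $\varepsilon^t\le\sqrt\ell\,\nu_t$, take $\Lambda_*=\sum_is^{\kappa_i}$ and $\Gamma=1$. Otherwise put $\bar t=\max(t,2)$, $\mu=K^{\bar t/2}$ and $h=N/\mu$. Then
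$$\nu_t=\varepsilon^{\bar t/2}/\sqrt h,$$
and $\nu_t<\varepsilon^t$ implies $h>1$.

**Step 1: lists with a small flattening.** Suppose $s^{\kappa_i}=s^{a_i}s^{b_i}$, where $a_i$ is a tuple of $u$ distinct sites, $b_i$ is a tuple of $u'$ distinct sites, and $u+u'=\bar t$. Suppose also that the $a_i$ take at most $\mu$ values, and likewise the $b_i$. For the values that occur, define
$$w(a)=h+\#\{i:a_i=a\},\qquad w'(b)=h+\#\{i:b_i=b\}.$$
Each family of weights sums to at most $2N$. The matrix
$$M=\sum_i\frac{\zeta_i\,\mathbf E_{a_i,b_i}}{\sqrt{w(a_i)w'(b_i)}}$$
has row and column variances at most $1/h$. By (7), $\|M\|_{L^\ell}\le C\sqrt{\ell/h}$.

Apply (6) with $x_a=\varepsilon^{-u/2}\sqrt{w(a)}\,s^a$ and $y_b=\varepsilon^{-u'/2}\sqrt{w'(b)}\,s^b$. Since $F=\varepsilon^{\bar t/2}x^\top My$, we may take $\Gamma=\|M\|\sqrt{h/\ell}$ and
$$\Lambda_*=\sqrt\ell\,\nu_t\Big(\varepsilon^{-u}\sum_aw(a)s^a+\varepsilon^{-u'}\sum_bw'(b)s^b\Big).$$
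Its mean at $\beta$ is at most $4N\sqrt\ell\,\nu_t$.

For even $t$, cut each tuple in half. For $t=1$, take $a_i=b_i=\kappa_i$. These cases are now proved.

**Step 2: heavy and light tuples.** Let $t=2v+1\ge3$, and write $\kappa_i=(k_i,a_i,b_i)$ with $|a_i|=|b_i|=v$.

At most $N/h=\mu$ values of $(k,a)$ occur more than $h$ times. Step 1 applies to the tuples having such a value, with rows $(k,a)$ and columns $b$. It applies in the same way to the remaining tuples whose $(k,b)$ occurs more than $h$ times. We may therefore assume that each $(k,a)$ and each $(k,b)$ occurs at most $h$ times.

Partition the indices into at most $2K$ groups $g$, each of size at most $\lceil n\rceil\le2n$, so that $k_i=k(g)$ is constant within a group. Put
$$G_g=\sum_{i\in g}\zeta_is^{a_i}s^{b_i},\qquad P_1=\sum_gs_{k(g)}.$$
Since $F=\sum_gs_{k(g)}G_g$, inequality (6) gives, for any $\lambda>0$,
$$2|\tilde{\mathbb E}F|\le\lambda\,\tilde{\mathbb E}P_1+\lambda^{-1}\tilde{\mathbb E}\sum_gG_g^2.\tag{9}$$

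Let $d_g(a)$ and $d'_g(b)$ count the indices in $g$ with $a_i=a$ and with $b_i=b$. Both are at most $h$. On $[K]^v\times[K]^v$, define
$$w(a,b)=h^2+\sum_gd_g(a)d'_g(b),\qquad W=\operatorname{diag}(w).$$
Then
$$\sum_{a,b}w(a,b)\le h^2K^{2v}+2nN=3N^2/K.$$

Write $i\sim j$ for indices in the same group. We expand the squares, pairing the first half of one tuple with the second half of the other:
$$\sum_gG_g^2=\sum_i\zeta_i^2s^{a_i}s^{b_i}+x^\top Mx,\tag{10}$$
where $x_{(a,b)}=\sqrt{w(a,b)}\,s^as^b$ and
$$M=W^{-1/2}\Big(\sum_{i\sim j,\ i\ne j}\zeta_i\zeta_j\,\mathbf E_{(a_i,b_j),(a_j,b_i)}\Big)W^{-1/2}.$$

**Step 3: the bound $\|M\|_{L^\ell}\le C\ell/h$.** Let $\zeta'$ be an independent copy of $\zeta$. Define $M'$ like $M$, but with $\zeta_i\zeta'_j$ and with the terms $i=j$ included. Then $\|M\|_{L^\ell}\le4\|M'\|_{L^\ell}$, by the usual decoupling argument. Namely, $M$ is four times the average, over a uniform subset of indices, of its terms with $i$ inside the subset and $j$ outside. Each such partial sum has the law of a conditional expectation of $M'$.

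Given $\zeta'$, write $M'=\sum_i\zeta_iA_i$, where
$$A_i=W^{-1/2}\Big(\sum_{j\sim i}\zeta'_j\,\mathbf E_{(a_i,b_j),(a_j,b_i)}\Big)W^{-1/2}.$$
Let $g(j)$ be the group of $j$. Using $W^{-1}\preceq h^{-2}I$ in the middle of $A_iA_i^\top$, we get
$$\sum_iA_iA_i^\top\preceq h^{-2}\bigoplus_aV_aV_a^\top,\qquad V_a=\sum_j\zeta'_j\sqrt{\frac{d_{g(j)}(a)}{w(a,b_j)}}\;\mathbf E_{b_j,(g(j),a_j)}.$$

Apply (7) to $\bigoplus_aV_a$, as a series in $\zeta'$. Both variance matrices are diagonal.

- The entry for row $b$ of block $a$ is $\sum_gd_g(a)d'_g(b)/w(a,b)\le1$.
- The entry for column $(g,a')$ of block $a$ is at most $d_g(a)d_g(a')/h^2\le1$.

So $\|\bigoplus_aV_a\|_{L^\ell}\le C\sqrt\ell$. Exchanging the roles of $a$ and $b$ gives the same control of $\sum_iA_i^\top A_i$. A second application of (7), conditionally on $\zeta'$, yields $\|M'\|_{L^\ell}\le C\ell/h$.

**Step 4: removing repeated sites.** A coordinate $(a,b)$ with a repeated site would have $\mathbb E_B\beta^a\beta^b>\varepsilon^{2v}$. To avoid these coordinates, colour the sites red or blue uniformly at random, and put
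$$\zeta_i^\chi=\zeta_i1\{a_i\text{ is all red and }b_i\text{ is all blue}\}.$$
Then $F=4^v\,\mathbb E_\chi F^\chi$. For each colouring $\chi$, (9), (10) and Step 3 apply to $\zeta^\chi$, with the same groups and weights. The matrix $M^\chi$ is supported on coordinates $(a,b)$ with $2v$ distinct entries. Define
$$P_2=\sum_is^{a_i}s^{b_i}+\frac1h\sum_{(a,b)\text{ with }2v\text{ distinct entries}}w(a,b)\,s^as^b.$$
This polynomial does not depend on $\chi$. By (6) and (10),
$$\tilde{\mathbb E}\sum_g(G_g^\chi)^2\le(1+h\|M^\chi\|)\,\tilde{\mathbb E}P_2.$$

In view of (9), we may take
$$\Lambda_*=\lambda P_1+\frac\ell\lambda P_2,\qquad\Gamma=4^v\,\mathbb E_\chi\Big[1+\frac{1+h\|M^\chi\|}{\ell}\Big].$$
Step 3 and Minkowski's inequality give $\|\Gamma\|_{L^\ell}\le C$. Finally, since $\mu\ge K$,
$$\mathbb E_BP_1(\beta)\le2K\varepsilon,\qquad\mathbb E_BP_2(\beta)\le\varepsilon^{t-1}\Big(N+\frac{3N\mu}K\Big)\le\frac{4(N\nu_t)^2}{K\varepsilon}.$$
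The choice $\lambda=\sqrt\ell\,N\nu_t/(K\varepsilon)$ gives $\mathbb E_B\Lambda_*(\beta)\le6N\sqrt\ell\,\nu_t$. Every polynomial used in $\Lambda_*$ is obtained by counting tuples, so it is computable in polynomial time. ∎

### A.4 Proof of Theorem 2

Condition on $\mathcal G$, and apply Proposition 1 to each $F_I$ in Lemma A.1, after rescaling its coefficients by a constant. For large $C_0$, inequality (8) holds for all pseudo-expectations with probability at least $1-2^p/N$. Lemma A.2 and truncation give the bound for fixed $B$.

That bound does not depend on the outcome law or the reports. For every realization of the tuples,
$$\mathbb E_B\Lambda(\beta)\le C\Big(\varepsilon^r+\sum_{t=1}^p\min\{\varepsilon^t,\sqrt\ell\,\nu_t\}\Big).$$
The terms with $t\ge r$ are at most $\varepsilon^r$, which proves the theorem. ∎

### A.5 Proof of Theorem 3

*The design.* Take $p$ disjoint blocks of $L=\lfloor K/p\rfloor$ sites. Let $X=(x_1,\dots,x_p)$ consist of one independent uniform site from each block, and set
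$$e^{(k,z)}(x)=\frac{1\{k\in x\}}{2p}.$$
Assumption 2 holds, and every individual is recorded.

*The two laws.* All outcomes are signs. Under $\mathbb P_0$ they are fair signs, so $\tau=0$.

For $\mathbb P_1$, put $\phi_k=\beta_k-\varepsilon$. Let $\sigma_l$ be the elementary symmetric polynomial of degree $l$, and fix $0<\delta\le2^{-p}$. Controls report fair signs. A treated individual at site $x_j$ reports a sign with mean
$$\delta\,\sigma_t\big((\phi_{x_l})_{l\ne j}\big).\tag{11}$$

We check that all valid sites share one regression function. If $x_j$ is valid, then $\phi_{x_j}=-\varepsilon$, and
$$\prod_{l\ne j}(1+y\phi_{x_l})=(1-\varepsilon y)^{-1}\prod_l(1+y\phi_{x_l}).$$
Comparing coefficients of $y^t$ shows that (11) equals
$$m_1(x)=\delta\sum_{l=0}^t\varepsilon^{t-l}\sigma_l(\phi_{x_1},\dots,\phi_{x_p}).$$
This does not depend on $j$, and $|m_1|\le2^p\delta\le1$. So $\mathbb P_1$ is admissible, with this $m_1$ and with $m_0=0$.

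*The effect.* Let $\bar\phi_l$ be the mean of $\phi$ over block $l$. Then
$$\tau=\delta\sum_{l=0}^t\varepsilon^{t-l}\sigma_l(\bar\phi_1,\dots,\bar\phi_p).$$
If $\max_l|\bar\phi_l|\le2^{-p-1}\varepsilon$, the terms with $l\ge1$ total at most $\delta\varepsilon^t/2$ in absolute value. Since $\operatorname{Var}\bar\phi_l\le\varepsilon/L$, Chebyshev's inequality gives
$$\mathbb P_1(\tau\ge\delta\varepsilon^t/2)\ge1-\frac C{\varepsilon K}.\tag{12}$$

*The low-degree norm.* Let $f_B(X,S)$ be the conditional mean of a reported outcome. The likelihood ratio is $\mathbb E_B\prod_i(1+Y_if_B(X_i,S_i))$. Under $\mathbb P_0$, the monomials in $Y$ are orthonormal given all $(X_i,S_i)$. Hence the projection of the likelihood ratio onto degrees $1,\dots,D$ has squared norm
$$\Xi=\sum_{d=1}^D\binom Nd\,\mathbb E_{B,B'}\langle f_B,f_{B'}\rangle^d.$$
Here $B'$ is an independent copy of $B$, and the inner product is over $(X,S)$. By Cauchy–Schwarz, $|\mathbb E_1g-\mathbb E_0g|^2\le\Xi\operatorname{Var}_0g$.

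Let $\rho_l$ be the mean of $\phi_k\phi'_k$ over block $l$. The inner product $\langle f_B,f_{B'}\rangle$ is $\delta^2/(2p)$ times a sum of at most $C$ terms of the form
$$\prod_{l\in I\cap I'}\rho_l\prod_{l\in I\setminus I'}\bar\phi_l\prod_{l\in I'\setminus I}\bar\phi'_l,\qquad|I|=|I'|=t.$$
Bernstein's inequality and $\varepsilon^2K\ge1$ give
$$\|\rho_l\|_{L^d}\le Cd\,\varepsilon/\sqrt K,\qquad\|\bar\phi_l\|_{L^d}\le Cd\,(\varepsilon/\sqrt K)^{1/2}.$$
The factors in a term involve different blocks, so they are independent. It follows that
$$\Xi\le\sum_{d=1}^D\big(CN\delta^2D^{2t}(\varepsilon/\sqrt K)^t\big)^d.$$

Choose $\delta=\min\{2^{-p},\,c\,D^{-t-1}\varepsilon^{-t}\nu_t\}$. Since $N\varepsilon^{-2t}\nu_t^2(\varepsilon/\sqrt K)^t=1$, a small $c$ gives $\Xi\le D^{-2}$. This is claim 2. Claim 1 follows from (12), because $t+1\le p$ and $\varepsilon K\ge\sqrt K$. ∎

### A.6 Proof of Theorem 4

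For $t<2\gamma$ we have $\sqrt\ell\,\nu_t\to0$. The upper bound therefore follows from Theorem 2.

For the lower bound, put $t=\lceil2\gamma\rceil\ge3$. If $t\ge r$, use Theorem 1. Otherwise we turn sparse LPN samples into the data of Section A.5, with $\delta=2^{-p}$. Let $B$ be the set of zero coordinates of the secret. It has the required law, because $\varepsilon=1/q$. Generate each record as follows.

1. Draw a fair treatment $Z$, a uniform slot $j$, and a uniform $t$-subset $I\subset[p]\setminus\{j\}$.
2. Read samples $(a,y)$ until the support of $a$ has one site in each block of $I$. Use those sites as $(x_l)_{l\in I}$, and draw the other coordinates uniformly. Assign the record to site $x_j$.
3. If $Z=0$, report a fair sign. If $Z=1$, report a sign with mean
$$2\delta(1-\varepsilon)^t\binom{p-1}t\cos(2\pi y/q).$$

The last expression lies in $[-1,1]$. Step 2 accepts with probability bounded below. So $CN$ samples suffice with probability $1-o(1)$, and for large $K$ this is at most $K^{\gamma'}$ for some $\gamma'<t/2$. The vector $x$ is uniform and independent of $(Z,j,I)$.

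With uniform labels, the cosine has mean zero and the records have law $\mathbb P_0$.

Now take LPN labels. For a uniform nonzero $a_k$, the mean of $\exp(2\pi\mathrm i\,a_kv_k/q)$ is $1$ if $v_k=0$, and $-1/(q-1)$ otherwise. In both cases it equals $\phi_k/(1-\varepsilon)$. Therefore
$$\mathbb E[\cos(2\pi y/q)\mid x,I,v]=\tfrac12(1-\varepsilon)^{-t}\prod_{l\in I}\phi_{x_l}.$$
Averaging over $I$ gives (11). The records are independent given the secret, so they have law $\mathbb P_1$.

Put $\Delta=\delta\varepsilon^t/2$, and suppose a polynomial-time estimator has risk at most $\Delta/20$ for infinitely many $K$. Test whether $\hat\tau>\Delta/2$. By Markov's inequality and (12), both error probabilities are at most $1/10+o(1)$ along that sequence. This contradicts Assumption 3. ∎

### A.7 Proof of Theorem 5

Let $\hat{\bar e}_j$ be the panel totals of $\hat e$, and put $\tau'=\tau-\int(\hat m_1-\hat m_0)\,dQ$. The target sample estimates $\tau-\tau'$ with expected error at most $2/\sqrt{N^{(\rm t)}}$. It remains to adapt Lemma A.1 to $\tau'$.

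Define $b_{ij}=\mathbb E[\omega_i^\circ1\{J_i=j\}\mid\mathcal G]$, with value zero for unrecorded individuals. These variables are bounded, but they may now depend on $j$. For any function $|g(x,z,\kappa)|\le1$,
$$\mathbb E[b_{ij}g]=\sum_z(2z-1)\int(m_z-\hat m_z)\sum_\kappa g\,\frac{e^{(\kappa_j,z)}}{\hat{\bar e}_j}\prod_{l\ne j}\frac{\hat e^{(\kappa_l,z)}}{\hat{\bar e}_l}\,dQ.$$
Replacing $e^{(\kappa_j,z)}$ by $\hat e^{(\kappa_j,z)}$ changes this by at most $p\eta/c_0$. The resulting expression does not depend on $j$, and it equals $\tau'$ when $g=1$. Taking $g=1$ and $g=\operatorname{sign}(b_{ij}-b_{i1})$ gives
$$|\mathbb Eb_{i1}-\tau'|\le C\eta,\qquad\mathbb E|b_{ij}-b_{i1}|\le C\eta.$$

Repeat the proof of Lemma A.1 with $b_i=b_{i1}$ and $\xi_{ij}=\omega_i^\circ1\{J_i=j\}-b_{ij}$. Now $\mathbb E|\Delta_0|\le C(N^{-1/2}+\eta)$, and there is one further term,
$$\frac1N\sum_{i,j}(b_{ij}-b_{i1})\psi_{ij}.$$
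Since $\tilde{\mathbb E}\psi_{ij}\in[0,1]$, every pseudo-expectation of this term is at most $N^{-1}\sum_{i,j}|b_{ij}-b_{i1}|$ in absolute value. This bound has mean at most $C\eta$. Add it to $|\Delta_0|$ in (8), and conclude as in Section A.4. ∎
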